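\documentclass[leqno,11pt]{article}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[numbers,sort&compress]{natbib}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\UE}{{\sf E}}
\newcommand{\UP}{{\sf P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\eps}{\varepsilon}
\newcommand{\orc}{\hat\theta^{\rm or}}
\newcommand{\step}[1]{\medskip\noindent{\it #1}}

\title{Oracle high-dimensional $M$-estimation by smooth reparameterization: a sharp threshold for arbitrary inactive covariates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies $\ell_1$-penalized $M$-estimation through Nishiyama's ReParametrization map for Sparsity (RePS). Above an explicit level of the tuning parameter, exactly one KKT point has its active coordinates near the truth, and its support is the true one. The inactive coordinates are unrestricted, the inactive covariates need only be normalized, and the sparsity may diverge. The level is of order $n^{-7/8}(\log p)^{5/8}$. We determine it with its exact constant for linear regression and up to a constant for Cox's model. Below it, support recovery fails even for independent covariates, so the range $0<\lambda\ll n^{-1/2}$ originally asserted for RePS must be corrected. For a fixed signal we also remove the localization altogether, under an identifiability condition that can hold when the restricted eigenvalue condition fails: the global minimizer has the true support, and every bounded local minimizer either equals it or omits a true variable.
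\end{abstract}

\section{Introduction}
Non-convex penalties such as SCAD \cite{FL} and MCP \cite{Zha} can select the true variables of a high-dimensional model without the bias of the Lasso. Their objectives may have many stationary points, and the theory has to say which of these are good. Zhang and Zhang \cite{ZZ} treat global and sparse local solutions under sparse eigenvalue and related conditions. Loh and Wainwright \cite{LW15,LW17} show that the stationary point in an $\ell_1$-ball is unique and equals the oracle estimator, assuming restricted strong convexity in all $p$ coordinates. Fan, Xue and Zou \cite{FXZ} start from an estimate that is accurate in every coordinate. For Cox's model, particular solutions are analyzed in \cite{BFJ,FGS}.

Nishiyama \cite{N1} proposed to write the parameter as $\theta=\phi(\beta)$, where the smooth map $\phi$, called RePS, is flat at zero, and to penalize $\lambda\|\beta\|_1$. His main theorem concerns a fixed signal and a local minimizer assumed to be near the truth in all coordinates. It asserts support consistency and oracle asymptotic normality for every $0<\lambda\ll n^{-1/2}$, without any condition on the inactive covariates. The proof shows that the restricted oracle solution is a local minimizer, but it does not exclude other local minimizers nearby, and we shall see that these can exist. The revised version \cite{N2} uses coordinatewise maps and treats the minimizer over a shrinking $\ell_1$-ball around a preliminary estimate. It keeps the sparsity fixed and assumes the restricted eigenvalue (RE) condition of \cite{BRT}.

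We show that conditions on the correlations of the inactive covariates can indeed be avoided, and we find the range of $\lambda$ in which this is possible. Let $s$ be the sparsity and $a$ the minimal signal. The results are the following.
\begin{itemize}\setlength{\itemsep}{0pt}
\item \textbf{Oracle property of all KKT points.} Exactly one KKT point has its active coordinates within a small multiple of $as^{-2/3}$ of the truth, and it has the true support (Lemma \ref{lem:main}, Theorem \ref{thm:main}). The inactive coordinates may be arbitrarily large, $s$ may diverge and $a$ may vanish. The corresponding statement for SCAD and MCP is false (Example \ref{ex:scad}).
\item \textbf{Sharp range of the tuning parameter.} In linear regression there is an explicit $\lambda_c\asymp n^{-7/8}(\log p)^{5/8}$ such that $(1+\eps)\lambda_c$ suffices for every inactive design, while $(1-\eps)\lambda_c$ fails for independent columns (Theorem \ref{thm:linear}). In Cox's model the threshold has the same order (Theorem \ref{thm:cox}). For a fixed signal, oracle normality without refitting holds exactly when $\lambda\ll n^{-1/2}(\log p)^{-1/4}$.
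\item \textbf{Removal of the localization.} For a fixed signal, a weak identifiability condition implies that the global minimizer, and every bounded local minimizer that retains the true variables, is the above KKT point (Theorem \ref{thm:global}).
\end{itemize}

For large $p$, RePS behaves like the bridge penalty with exponent $1/4$; see \cite{Hoff} for the link between reparameterization and bridge penalties. Bridge estimators are studied in \cite{HHM} for designs of full column rank and in \cite{LHLYJ} under an RE-type condition. Like \cite{LW15}, we test the KKT equations in the direction of the estimation error. The new point is that each false coordinate then contributes a fixed fraction of its own penalty, however large that coordinate is, and the noise cannot supply this amount under any design. Our noise bound is a variant of the null consistency of \cite{ZZ}. We prove it by Maurey's random rounding, in the manner of \cite{BHLL,CB}.

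\section{Framework and definitions}

\subsection{High-dimensional $M$-estimation}
Let $X\in\RR^{n\times p}$ with $p\ge n$, let $\mathcal L_n$ be a random convex $C^2$ function on $\RR^n$, and put $L(\theta)=\mathcal L_n(X\theta)/n$. The true parameter $\theta^*$ has support $\cS$ of size $s\ge1$, and $0<a\le|\theta^*_j|\le K$ for $j\in\cS$. Here $K$ is a constant, whereas $p,s,a$ and $\theta^*$ may depend on $n$. We speak of a \emph{fixed signal} when $s$, $a$ and $\theta^*_\cS$ do not.

\textbf{Notation:} We write $\Delta=\theta-\theta^*$, $H=\nabla^2L(\theta^*)$, $\|v\|_A=(v^\top Av)^{1/2}$ and $N(v)=\sum_j|v_j|^{1/4}$. Note that $\|v\|_1^{1/4}\le N(v)$. Subvectors are padded with zeros where necessary, and $e_j$ is the $j$th unit vector. The gain in fit, the \emph{radial score} and their difference are
\[
\Lambda(\theta)=L(\theta^*)-L(\theta),\qquad \Gamma(\theta)=-\Delta^\top\nabla L(\theta),\qquad B(\theta)=\Lambda(\theta)-\Gamma(\theta).
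\]
By convexity, $B\ge0$.

\begin{assumption}[Curvature]\label{ass:curv}
There is a constant $\mu>0$ such that, with probability tending to one,
\begin{itemize}\setlength{\itemsep}{0pt}
\item[(i)] $\partial_j^2L(\theta)\le1$ for all $j$ and $\theta$;
\item[(ii)] $\nabla^2L(\theta+v)\succeq e^{-2\|v\|_1}\nabla^2L(\theta)$ for all $\theta$ and $v$;
\item[(iii)] $H_{\cS\cS}\succeq\mu I_s$.
\end{itemize}
\end{assumption}

\begin{assumption}[Noise levels]\label{ass:noise}
There are deterministic sequences $\eta\ge0$ and $\tau\ge n^{-1/2}$ such that, with probability tending to one, $\|\nabla_\cS L(\theta^*)\|_2\le\eta$ and, for all $\theta\in\RR^p$,
\[
\max\{\Gamma(\theta),\Lambda(\theta)/2\}\le U(\theta):=\eta^2+\eta^{7/4}\|\Delta_\cS\|_2^{1/4}+\tau^{7/4}N(\theta_{\cS^c}).
\]
\end{assumption}

In Section \ref{sec:app}, all of this except Assumption \ref{ass:curv} (iii) is derived from the model and the normalization of $X$, with $\tau\asymp\sqrt{\log p/n}$ and any $\eta\gg\sqrt{s/n}$. Let $\mathcal A_n$ be the event on which the inequalities of both assumptions hold. On $\mathcal A_n$,
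\begin{equation}\label{eq:score}
\|\nabla L(\theta^*)\|_\infty\le3\max\{\tau,\eta\}.
\end{equation}
Indeed, for $j\notin\cS$ and $u=\max\{\tau,\eta\}$, one of the points $\theta^*\pm ue_j$ satisfies $u(|\partial_jL(\theta^*)|-u)\le\Gamma\le U\le2u^2$.

\subsection{The RePS map and the penalty level}
For constants $\nu,\sigma>0$, the map of \cite{N1} is
\[
\phi(\beta)_j=\beta_j(1-e^{-u_j}),\qquad u_j=\frac{\nu|\beta_j|^3}{M},\qquad M=M(\beta)=\sigma\log\sum_{k=1}^pe^{\beta_k^2/\sigma}.
\]
The weights $w_j=\exp\{(\beta_j^2-M)/\sigma\}$ sum to one, and
\begin{equation}\label{eq:M}
\max\{\sigma\log p,\|\beta\|_\infty^2\}\le M\le\sigma\log p+\|\beta\|_\infty^2.
\end{equation}
We measure the tuning parameter $\lambda>0$ by the \emph{level} $t>0$ defined by
\begin{equation}\label{eq:t}
t^{7/4}=\frac\lambda4\Big(\frac{\sigma\log p}{\nu}\Big)^{1/4}.
\end{equation}

\subsection{Estimators}
The objective is $L(\phi(\beta))+\lambda\|\beta\|_1$. We call $\theta=\phi(\beta)$ a \emph{KKT point} if $0\in\nabla(L\circ\phi)(\beta)+\lambda\partial\|\beta\|_1$. By Lemma \ref{lem:map} below, $\phi$ is a homeomorphism, so local and global minimizers correspond to those of
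\[
Q(\theta)=L(\theta)+\lambda R(\theta),\qquad R(\theta)=\|\phi^{-1}(\theta)\|_1.
\]
The oracle estimator $\orc$ minimizes $L$ over the vectors supported in $\cS$. The refitted version $\hat\theta_n^{\rm refit}$ of an estimator $\hat\theta_n$ minimizes $L$ over the vectors supported in $\hat\cS_n=\operatorname{supp}\hat\theta_n$.

Throughout, $\beta=\phi^{-1}(\theta)$ and $\psi_j=t^{7/4}|\theta_j|^{1/4}$. Positive constants $c,C$ depend only on $\nu,\sigma,K,\mu$, on $\eps$ and $K'$ where these occur, and on the signal when it is fixed.

\section{Gradient and Hessian of the induced penalty}

\subsection{Bounds for arbitrary $\beta$}

\begin{lemma}[The induced penalty]\label{lem:map}
The map $\phi$ is a sign-preserving homeomorphism of $\RR^p$, and $R$ is smooth on each set of vectors with a given sign pattern. Moreover:
\begin{itemize}\setlength{\itemsep}{0pt}
\item[(i)] $|\beta_j|\ge(M|\theta_j|/\nu)^{1/4}$. If $|\theta_j|\le K'$ for a constant $K'$, then for large $p$, whatever the other coordinates are,
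\[
|\beta_j|\le C(M|\theta_j|)^{1/4}\quad\text{and}\quad(1+|\beta_j|)^3w_j\le p^{-19/20}.
\]
\item[(ii)] If $\theta_j\ne0$, then
\[
\psi_j\le\lambda|\beta_j|/4\le\lambda\theta_j\partial_jR(\theta)\le\lambda\{|\beta_j|+R(\theta)w_j\beta_j^2/M\}.
\]
\item[(iii)] $\theta$ is a KKT point if and only if $\partial_jQ(\theta)=0$ whenever $\theta_j\neq0$. A (strict) local minimizer of $Q$ among the vectors with the same support is a (strict) local minimizer in $\RR^p$.
\end{itemize}
\end{lemma}

\begin{proof}
Signs are clearly preserved, so we work on the support. Put $\ell_j=\log|\beta_j|$, $m=\log M$, $q(u)=u/(e^u-1)$, $q_j=q(u_j)\in(0,1)$ and $\alpha_j=2w_j\beta_j^2/M$. Then $\sum_j\alpha_j\le2$ by \eqref{eq:M}, and
\begin{equation}\label{eq:diff}
d\log|\theta_j|=d\ell_j+q_j(3\,d\ell_j-dm),\qquad dm=\sum_j\alpha_j\,d\ell_j.
\end{equation}
Fix $\theta$ and regard $m$ as a free variable. The equation $|\theta_j|=|\beta_j|(1-e^{-u_j})$ has a unique solution $\ell_j(m)$, with derivative $q_j/(1+3q_j)\in(0,1/4)$. Hence $m\mapsto\log M(\beta(m))$ has derivative in $[0,1/2]$ and has a unique fixed point. So $\phi$ is a continuous bijection, and a homeomorphism by invariance of domain. Solving \eqref{eq:diff} gives
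\begin{equation}\label{eq:solve}
d\ell_j=\frac{d\log|\theta_j|+q_j\,dm}{1+3q_j},\qquad
\Big(1-\sum_j\frac{\alpha_jq_j}{1+3q_j}\Big)dm=\sum_j\frac{\alpha_j\,d\log|\theta_j|}{1+3q_j}.
\end{equation}
The bracket lies in $[1/2,1]$, and smoothness follows from the inverse function theorem.

(i) From $\min\{1,u\}/2\le1-e^{-u}\le u$ we get
\[
(M|\theta_j|/\nu)^{1/4}\le|\beta_j|\le\max\{2|\theta_j|,(2M|\theta_j|/\nu)^{1/4}\}.
\]
If $|\theta_j|\le K'$, then $w_j\le\exp\{(C\sqrt M-M)/\sigma\}$, and $M\ge\sigma\log p$ gives the last claim.

(ii) Substituting \eqref{eq:solve} in $dR=\sum_j|\beta_j|\,d\ell_j$ gives $\theta_j\partial_jR=(|\beta_j|+\omega\alpha_j)/(1+3q_j)$, where $\omega$ is $\sum_k|\beta_k|q_k/(1+3q_k)$ divided by the bracket. Thus $0\le\omega\le R/2$. The first inequality follows from (i), \eqref{eq:M} and \eqref{eq:t}.

(iii) If $\beta_j=0$, the $j$th column of the Jacobian of $\phi$ vanishes, so the $j$th KKT condition is automatic. On the support, $\phi$ is a diffeomorphism, which gives the first claim. In a neighborhood of $\beta$ we have $|\partial_j(L\circ\phi)|\le\lambda/2$ for all $j$ outside the support. Setting these coordinates to zero therefore lowers the objective by at least $\lambda/2$ times their $\ell_1$-norm.
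\end{proof}

\subsection{Bridge approximation on bounded sets}

\begin{lemma}[Bridge approximation]\label{lem:bridge}
Uniformly over $\|\theta\|_\infty\le K'$, $R(\theta)\le p^{9/10}$, $j\in\operatorname{supp}\theta$ and $v$ supported in $\operatorname{supp}\theta$, as $p\to\infty$,
\begin{gather*}
\lambda|\beta_j|=(4+o(1))\psi_j,\qquad \lambda\theta_j\partial_jR(\theta)=(1+o(1))\psi_j,\\
\lambda v^\top\nabla^2R(\theta)v=-\Big(\frac34+o(1)\Big)\sum_{k\in\operatorname{supp}\theta}\psi_k\frac{v_k^2}{\theta_k^2}.
\end{gather*}
\end{lemma}

\begin{proof}
Lemma \ref{lem:map} (i) and \eqref{eq:M} give $M=(1+o(1))\sigma\log p$ and $u_j=o(1)$. Hence $|\theta_j|=(1+o(1))\nu\beta_j^4/M$ and $q_j=1+o(1)$. With $\varpi=p^{-19/20}$ we have $\varpi R=o(1)$ and $\alpha_j\le C\varpi|\beta_j|$, so $\omega\alpha_j=o(|\beta_j|)$. This proves the first two claims.

Let primes denote derivatives along $\theta+hv$ at $h=0$. Put $r_j=v_j/\theta_j$ and $V=\sum_j|\beta_j|r_j^2$. By \eqref{eq:solve} and the Cauchy--Schwarz inequality,
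\[
\ell_j'=(1/4+o(1))r_j+O(|m'|),\qquad |m'|\le C\varpi\sum_j|\beta_jr_j|\le C\varpi\sqrt{RV}.
\]
So $Rm'^2=o(V)$ and $\sum_j|\beta_j|\ell_j'^2=(1/16+o(1))V$. Differentiating \eqref{eq:diff} once more gives
\[
(1+3q_j)\ell_j''=-r_j^2+q_jm''-u_j\frac{dq}{du}(u_j)(3\ell_j'-m')^2,
\]
whence $\ell_j''=-(1/4+o(1))r_j^2+O(|m''|+m'^2)$. Next, $M''$ equals $\sum_jw_j(\beta_j^2)''$ plus $\sigma^{-1}$ times the $w$-variance of the numbers $(\beta_j^2)'$. Therefore
\[
|M''|\le C\varpi\sum_j|\beta_j|(\ell_j'^2+|\ell_j''|)\le C\varpi(V+R|m''|).
\]
Since $m''=M''/M-m'^2$ and $\varpi R=o(1)$, this yields $R|m''|=o(V)$. Finally,
$R''=\sum_j|\beta_j|(\ell_j'^2+\ell_j'')=-(3/16+o(1))V$.
\end{proof}

\section{Radial score method and the range of the tuning parameter}

For $\eps,\kappa\in(0,1/2]$, define the cylinder
\[
\cC=\{\theta\in\RR^p:\|\theta_\cS-\theta^*_\cS\|_2\le\delta\},\qquad\delta=\kappa as^{-2/3},
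\]
which leaves $\theta_{\cS^c}$ free. Our condition on the tuning parameter is
\begin{equation}\label{eq:tuning}
\tau^{7/4}\le(1-\eps)t^{7/4},\qquad\eta\le\kappa t,\qquad t\le\kappa\delta.
\end{equation}

\begin{lemma}[Oracle equivalence for KKT points]\label{lem:main}
There are $\kappa_0>0$ and $n_0$, depending only on $\nu,\sigma,K,\mu,\eps$, with the following property. If $n\ge n_0$ and \eqref{eq:tuning} holds with $\kappa\le\kappa_0$, then on $\mathcal A_n$ the cylinder $\cC$ contains exactly one KKT point $\bar\theta$. It has the sign pattern of $\theta^*$ and is a strict local minimizer of $Q$. The oracle estimator exists uniquely, and
\[
\|\orc-\theta^*\|_2\le C\|\nabla_\cS L(\theta^*)\|_2,\qquad\|\bar\theta-\orc\|_2\le C\sqrt s\,t^{7/4}a^{-3/4}.
\]
\end{lemma}

\begin{remark}[The localization]\label{rem:local}
Consider a fixed signal. On any box $\|\beta-\beta^*\|_\infty\le\delta'$ with constant $\delta'$, as used in \cite{N1}, we have $M=(1+o(1))\sigma\log p$. Since $|\beta^*_j|\asymp(\log p)^{1/4}$ for $j\in\cS$, it follows that $\theta_\cS\to\theta^*_\cS$ uniformly on the box. Its image is thus eventually contained in $\cC$. More generally, every estimator that is consistent on $\cS$ lies in $\cC$ with probability tending to one. Our localization is therefore necessary for the oracle property.
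\end{remark}

\begin{proof}[Proof of Lemma \ref{lem:main}]
No constant below depends on $\kappa$. By \eqref{eq:tuning}, $n^{-1/2}\le t\le Ks^{-2/3}$, so $s\le Cp^{3/4}$. On $\cC$ we have $\|\Delta_\cS\|_1\le a$, and the active coordinates have the true signs and satisfy $a/2\le|\theta_j|\le2K$. Let $\theta\in\cC$ be a KKT point, and put
\[
x=\|\Delta_\cS\|_2,\qquad y=\|\theta_{\cS^c}\|_1,\qquad b=\|\nabla_\cS L(\theta)\|_2.
\]

\step{Step 1: The Radial Inequality.}
By Lemma \ref{lem:map} (ii) and (iii),
\[
\Gamma(\theta)\ge\frac\lambda4\|\beta_{\cS^c}\|_1-\Delta_\cS^\top\nabla_\cS L(\theta),\qquad
\tau^{7/4}N(\theta_{\cS^c})\le(1-\eps)\frac\lambda4\|\beta_{\cS^c}\|_1.
\]
Since $\Gamma\le U$, we obtain
\begin{equation}\label{eq:radial}
\eps t^{7/4}y^{1/4}\le\frac{\eps\lambda}4\|\beta_{\cS^c}\|_1\le\eta^2+\eta^{7/4}x^{1/4}+|\Delta_\cS^\top\nabla_\cS L(\theta)|.
\end{equation}

\step{Step 2: A Priori Bounds.}
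For $j\in\cS$, Lemma \ref{lem:map} gives
\[
|\partial_jL(\theta)|=\lambda|\partial_jR(\theta)|\le\frac{2\lambda}a\{CM^{1/4}+p^{-19/20}R(\theta)\},
\]
and $R(\theta)\le Cp^{3/4}M^{1/4}+\|\beta_{\cS^c}\|_1$. Also $\eta^2+\eta^{7/4}x^{1/4}\le Ct^{7/4}\le C\lambda M^{1/4}$. As $\|\Delta_\cS\|_1\le a$, \eqref{eq:radial} implies
\[
\|\beta_{\cS^c}\|_1\le CM^{1/4}+Cp^{-19/20}\|\beta_{\cS^c}\|_1.
\]
For large $n$ this gives $\|\beta_{\cS^c}\|_1\le CM^{1/4}$. Hence $y\le C$ by Lemma \ref{lem:map} (i), and $M\le C\log p$ by \eqref{eq:M}. In particular $R(\theta)\le p^{9/10}$, and Lemma \ref{lem:bridge} yields
\begin{equation}\label{eq:b}
b\le C\sqrt s\,t^{7/4}a^{-3/4}=C\kappa^{3/4}t^{7/4}\delta^{-3/4}\le C\kappa t.
\end{equation}

\step{Step 3: Control of the Active Error.}
Let $\bar H=\int_0^1\nabla^2L(\theta^*+h\Delta)\,dh$, so that $\bar H\Delta=\nabla L(\theta)-\nabla L(\theta^*)$. This matrix is positive semidefinite with diagonal entries at most one, so $\|v\|_{\bar H}\le\|v\|_1$ for all $v$. Since $\|\Delta\|_1\le C$, Assumption \ref{ass:curv} gives $\bar H_{\cS\cS}\succeq cI_s$. Now
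\[
\|\Delta_\cS\|_{\bar H}^2=\Delta_\cS^\top\bar H\Delta-\Delta_\cS^\top\bar H\theta_{\cS^c}\le(b+\eta)x+\|\Delta_\cS\|_{\bar H}\,y.
\]
Thus $\|\Delta_\cS\|_{\bar H}\le C\kappa t+y$, and
\begin{equation}\label{eq:active}
x\le C(\kappa t+y),\qquad\|\nabla L(\theta)-\nabla L(\theta^*)\|_\infty\le\|\Delta\|_{\bar H}\le C(\kappa t+y).
\end{equation}

\step{Step 4: Exclusion of the Inactive Coordinates.}
By $x\le\delta$ and \eqref{eq:b}, we have $bx\le b\delta^{3/4}x^{1/4}\le C\kappa^{3/4}t^{7/4}x^{1/4}$. Inserting this and \eqref{eq:active} in \eqref{eq:radial} gives
\[
\eps t^{7/4}y^{1/4}\le C\kappa t^2+C\kappa^{3/4}t^{7/4}y^{1/4}.
\]
For small $\kappa_0$ we conclude that $y\le C\kappa^4t$. Then $\|\nabla L(\theta)\|_\infty\le Ct$ by \eqref{eq:score} and \eqref{eq:active}. If $\theta_j\ne0$ for some $j\notin\cS$, Lemma \ref{lem:map} would give
\[
|\partial_jL(\theta)|\ge t^{7/4}y^{-3/4}\ge c\kappa^{-3}t,
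\]
which is impossible for small $\kappa_0$. Hence $\theta_{\cS^c}=0$.

\step{Step 5: Existence and Uniqueness.}
On the ball $\cC_0=\{\theta\in\cC:\theta_{\cS^c}=0\}$, Assumption \ref{ass:curv} and Lemma \ref{lem:bridge} give
\[
\nabla^2_{\cS\cS}L\succeq\mu e^{-2K}I_s,\qquad\lambda\nabla^2_{\cS\cS}R\succeq-C(t/a)^{7/4}I_s.
\]
As $t/a\le\kappa^2$, both $L$ and $Q$ are $c$-strongly convex on $\cC_0$. Their gradients on $\cS$ at $\theta^*$ have norm at most $C\kappa t\le C\kappa^2\delta$. Each therefore has exactly one stationary point on $\cC_0$, which is its minimizer and lies in the relative interior. For $L$ this point is $\orc$, by convexity. For $Q$ we call it $\bar\theta$ and apply Lemma \ref{lem:map} (iii). The two error bounds follow from the strong convexity of $L$ and \eqref{eq:b}.
\end{proof}

The next lemma shows that a lower bound on $t$ is needed. Put
\[
c_*=\max_{0\le u\le1}u^{3/4}(1-u)=\frac47\Big(\frac37\Big)^{3/4}\approx0.303,
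\]
the maximum being attained at $u=3/7$.

\begin{lemma}[Spurious local minimizers]\label{lem:lower}
Consider a fixed signal, and let Assumptions \ref{ass:curv} and \ref{ass:noise} hold with $\tau\to0$ and $\eta=o(\tau)$. Suppose that $\max_{j\notin\cS}|\partial_jL(\theta^*)|\ge\zeta$ with probability tending to one, for a deterministic $\zeta\asymp\tau$. Then the following hold with probability tending to one.
\begin{itemize}\setlength{\itemsep}{0pt}
\item[(i)] If $t^{7/4}\le(1-\eps)c_*\zeta^{7/4}$, then $Q$ has a local minimizer with $\|\Delta\|_1=O(\zeta)$ whose support strictly contains $\cS$.
\item[(ii)] If $t^{7/4}\le\zeta^{7/4}/10$, then no global minimizer of $Q$ has support $\cS$.
\end{itemize}
\end{lemma}

\begin{proof}
After a change of sign, $\partial_jL(\theta^*)\le-\zeta$ for some $j\notin\cS$.

(i) For a large constant $A$, let $\theta$ minimize $Q$ over the vectors supported in $\cS\cup\{j\}$ with
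\[
\|\Delta_\cS\|_2\le2A\zeta/\sqrt\mu,\qquad3\zeta/7\le\theta_j\le A\zeta.
\]
Within $\ell_1$-distance $O(\zeta)$ of $\theta^*$, the entries of $\nabla^2L-H$ are $o(1)$ by Assumption \ref{ass:curv}. So on our set $\nabla L=\nabla L(\theta^*)+H\Delta+o(\zeta)$, and $\nabla_\cS Q=(H\Delta)_\cS+o(\zeta)$ by Lemma \ref{lem:bridge}. If the constraint on $\Delta_\cS$ were active, then $\|\Delta_\cS\|_H\ge2A\zeta$ and
\[
\Delta_\cS^\top\nabla_\cS Q\ge\|\Delta_\cS\|_H(\|\Delta_\cS\|_H-A\zeta)-o(\zeta^2)>0,
\]
contradicting minimality. Hence $(H\Delta)_\cS=o(\zeta)$. With $\varrho=H_{jj}-H_{j\cS}H_{\cS\cS}^{-1}H_{\cS j}\in[0,1]$, it follows that
\[
\partial_jL(\theta)=\partial_jL(\theta^*)+\varrho\theta_j+o(\zeta),\qquad
\Lambda(\theta)=|\partial_jL(\theta^*)|\theta_j-\varrho\theta_j^2/2+o(\zeta^2).
\]
If $\theta_j=3\zeta/7$, then Lemma \ref{lem:bridge} gives
\[
\partial_jQ(\theta)\le-\zeta+\tfrac37\zeta+(1-\eps)\tfrac47\zeta+o(\zeta)<0,
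\]
again contradicting minimality. If $\theta_j=A\zeta$, minimality forces $\partial_jL(\theta)\le0$, whence $\Lambda(\theta)\ge A\zeta^2/2-o(\zeta^2)$. For large $A$ this contradicts $\Lambda(\theta)\le2U(\theta)=2\tau^{7/4}(A\zeta)^{1/4}+o(\zeta^2)$. So no constraint is active, and Lemma \ref{lem:map} (iii) applies.

(ii) Integrating $\partial_jQ$ with the help of Lemma \ref{lem:bridge} gives
\[
Q(\theta^*+\zeta e_j)-Q(\theta^*)\le-\zeta^2/2+(4+o(1))t^{7/4}\zeta^{1/4}\le-(1/10-o(1))\zeta^2.
\]
Now let $\theta$ be supported in $\cS$. If $\|\Delta\|_2\le a/2$, then $Q(\theta)-Q(\theta^*)\ge c\|\Delta\|_2^2-o(\zeta)\|\Delta\|_2\ge-o(\zeta^2)$. Otherwise $L(\theta)-L(\theta^*)\ge c>\lambda R(\theta^*)$ by convexity.
\end{proof}

\section{Oracle asymptotic normality}

\begin{theorem}[Oracle property of all KKT points]\label{thm:main}
Let Assumptions \ref{ass:curv} and \ref{ass:noise} hold, together with \eqref{eq:tuning} for fixed $\eps$ and $\kappa\le\kappa_0$. Let $\hat\theta_n$ be any estimator that, with probability tending to one, is a KKT point with $\|\hat\theta_{n,\cS}-\theta^*_\cS\|_2\le\kappa as^{-2/3}$.
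\begin{itemize}\setlength{\itemsep}{0pt}
\item[(i)] {\em [Support consistency.]} $\UP(\hat\cS_n=\cS,\ \hat\theta_n^{\rm refit}=\orc)\to1$.
\item[(ii)] {\em [Asymptotic equivalence.]} If $\sqrt{ns}\,t^{7/4}a^{-3/4}\to0$, then $\sqrt n\|\hat\theta_n-\orc\|_2=o_\UP(1)$.
\item[(iii)] {\em [Asymptotic normality.]} Let the signal be fixed, $H_{\cS\cS}\to\Sigma$ in probability for a deterministic $\Sigma$, and $\sqrt n\,\nabla_\cS L(\theta^*)\to\mathcal N(0,\Omega)$ in distribution. Then
\[
\sqrt n(\hat\theta^{\rm refit}_{n,\cS}-\theta^*_\cS)\stackrel{d}{\longrightarrow}\mathcal N(0,\Sigma^{-1}\Omega\Sigma^{-1}),
\]
and $\sqrt n(\hat\theta_{n,\cS}-\theta^*_\cS)$ has the same limit if and only if $\sqrt n\,\lambda(\log p)^{1/4}\to0$.
\end{itemize}
\end{theorem}

\begin{proof}
By Lemma \ref{lem:main}, $\hat\theta_n=\bar\theta$ with probability tending to one, which gives (i) and (ii). In (iii), the same lemma gives $\orc-\theta^*=O_\UP(n^{-1/2})$. By Assumption \ref{ass:curv} (ii), the equation $\nabla_\cS L(\orc)=0$ reads
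\[
(\Sigma+o_\UP(1))(\orc-\theta^*)_\cS=-\nabla_\cS L(\theta^*),
\]
and the limit law of the refitted estimator follows. The last condition in (iii) says that $\sqrt n\,t^{7/4}\to0$, and it is sufficient by (ii).

For necessity, note that $\tilde H_{\cS\cS}(\bar\theta-\orc)_\cS=-\lambda\nabla_\cS R(\bar\theta)$, where $\tilde H$ is the average of $\nabla^2L$ between the two points. Hence $\|\bar\theta-\orc\|_2\ge ct^{7/4}$. If $\sqrt n\,t^{7/4}\to\infty$ along a subsequence, tightness fails. If $\sqrt n\,t^{7/4}\to l\in(0,\infty)$ along a subsequence, then Lemma \ref{lem:bridge} shows that $\sqrt n(\bar\theta-\orc)_\cS$ converges in probability to
$-l\,\Sigma^{-1}(\operatorname{sign}(\theta^*_j)|\theta_j^*|^{-3/4})_{j\in\cS}\ne0$,
so the limit law is shifted.
\end{proof}

Without localization, some condition must prevent inactive covariates from replacing active ones. We use
\[
\mu_k=\inf\{v^\top Hv:\|v_\cS\|_2=1,\ v_{\cS^c}\text{ has at most $k$ non-zero entries}\},
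\]
which can be positive even when inactive covariates are exactly collinear. We also need a deterministic $\chi=\chi_n\ge1$ such that
\begin{equation}\label{eq:chi}
\Delta^\top\nabla^2L(\theta)\Delta\le\chi B(\theta)\quad\text{for all }\theta.
\end{equation}
We shall obtain $\chi=2$ for linear regression and $\chi=O(\log n)$ for Cox's model.

\begin{theorem}[Oracle property without localization]\label{thm:global}
Consider a fixed signal. Let Assumptions \ref{ass:curv} and \ref{ass:noise}, \eqref{eq:chi}, and \eqref{eq:tuning} with fixed $\eps$ and $\kappa\le\kappa_0$ hold. Suppose that for some $k=k_n\geq 1$,
\begin{equation}\label{eq:ident}
\frac{\mu_k}{\chi^8(t+k^{-6})}\to\infty\quad\text{in probability}.
\end{equation}
Fix any $K'<\infty$. With probability tending to one, the point $\bar\theta$ of Lemma \ref{lem:main} is the unique global minimizer of $Q$, and every local minimizer with $\|\theta\|_\infty\le K'$ either equals $\bar\theta$ or has $\theta_j=0$ for some $j\in\cS$.
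\end{theorem}

The last alternative cannot be dropped, because $0$ is always a local minimizer. Second-order conditions were used in \cite{CXY} to keep the non-zero entries of bridge solutions away from zero. We apply them along $\Delta$ instead of along a coordinate.

\begin{proof}
We work on $\mathcal A_n$. By \eqref{eq:tuning},
\begin{equation}\label{eq:U}
U(\theta)\le t^{7/4}\{C+(1-\eps)N(\theta)\},\qquad t^{7/4}N(\theta)\le\lambda R(\theta)/4.
\end{equation}
We first show that the minimizers in question satisfy
\begin{equation}\label{eq:level}
N(\theta)\le C\chi,\qquad L(\theta)-L(\theta^*)\le C\chi t^{7/4}.
\end{equation}

\step{Step 1: Global Minimizers.}
From $\Lambda\le2U$ we get $Q(\theta)\ge L(\theta^*)+t^{7/4}\{2N(\theta)-C\}$, so a global minimizer exists. Comparison with $Q(\theta^*)\le L(\theta^*)+Ct^{7/4}$ gives \eqref{eq:level}.

\step{Step 2: Local Minimizers That Retain $\cS$.}
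Let $\theta$ be a local minimizer with $\|\theta\|_\infty\le K'$ and $\cS\subseteq\operatorname{supp}\theta$, and put $g=\|\nabla_\cS L(\theta)\|_\infty$. By Lemma \ref{lem:map},
\[
\Gamma(\theta)=-\theta^\top\nabla L(\theta)+\theta^{*\top}\nabla L(\theta)\ge\lambda R(\theta)/4-Cg.
\]
On the other hand, $\Gamma+\frac\eps2B=(1-\frac\eps2)\Gamma+\frac\eps2\Lambda\le(1+\frac\eps2)U$. With \eqref{eq:U}, these give
\begin{equation}\label{eq:BR}
B(\theta)+\lambda R(\theta)\le C(t^{7/4}+g).
\end{equation}
The function $\theta'\mapsto L(\theta')-L(\theta)-(\theta'-\theta)^\top\nabla L(\theta)$ is non-negative and equals $B(\theta)$ at $\theta^*$. A step from $\theta^*$ along $e_j$ and Assumption \ref{ass:curv} (i) show that $\{\partial_jL(\theta)-\partial_jL(\theta^*)\}^2\le2B(\theta)$. Hence $g\le\eta+\sqrt{2B(\theta)}$, and \eqref{eq:BR} gives
\[
R(\theta)\le C/\lambda\le C(\log p)^{1/4}n^{7/8}\le p^{9/10}.
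\]
So Lemma \ref{lem:bridge} applies. Since $\Delta$ is supported in $\operatorname{supp}\theta$, the second derivative of $Q$ along $\Delta$ exists and is non-negative. With $r_j=\Delta_j/\theta_j$, this and \eqref{eq:chi} give $\psi_jr_j^2\le2\chi B(\theta)$. For $j\in\cS$ we have $1/|\theta_j|=|1-r_j|/|\theta^*_j|$ and $\psi_j\le Ct^{7/4}$, so
\[
g\le\max_{j\in\cS}2\psi_j/|\theta_j|\le Ct^{7/4}+C\{\chi t^{7/4}B(\theta)\}^{1/2}.
\]
By \eqref{eq:BR}, each of $B(\theta)$, $\lambda R(\theta)$ and $g$ is at most $C\chi t^{7/4}$. As $L(\theta)-L(\theta^*)\le-\Gamma(\theta)\le Cg$, we obtain \eqref{eq:level}.

\step{Step 3: Entry into the Cylinder.}
By \eqref{eq:level}, $\|\Delta\|_1\le C\chi^4$. Taylor's formula, Assumption \ref{ass:curv} (ii) and \eqref{eq:score} give
\[
c\chi^{-4}\|\Delta\|_H^2\le L(\theta)-L(\theta^*)-\Delta^\top\nabla L(\theta^*)\le C\chi^4t.
\]
The $i$th largest inactive $|\theta_j|$ is at most $(N(\theta)/i)^4$. Deleting all but the $k$ largest therefore changes $\Delta$ by at most $C\chi^4k^{-3}$ in $\ell_1$-norm, and hence in $\|\cdot\|_H$. Consequently
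\[
\sqrt{\mu_k}\,\|\Delta_\cS\|_2\le C\chi^4(\sqrt t+k^{-3}).
\]
By \eqref{eq:ident}, all these minimizers lie in $\cC$ with probability tending to one. They are KKT points, so they equal $\bar\theta$.
\end{proof}

\section{Applications}\label{sec:app}

\subsection{High-dimensional linear regression model}
Let $Y=X\theta^*+\xi$ and $L(\theta)=\|Y-X\theta\|_2^2/(2n)$. Given $X$, the errors are independent with $\UE\exp(u\xi_i)\le\exp(\varsigma^2u^2/2)$ for all real $u$, where $\varsigma>0$ is a constant. On the columns $X_j$ of the design we assume only
\begin{equation}\label{eq:design}
\max_j\|X_j\|_2^2\le n,\qquad X_\cS^\top X_\cS/n\succeq\mu I_s.
\end{equation}
Assumption \ref{ass:curv} is immediate, and \eqref{eq:chi} holds with $\chi=2$. Define
\[
z_0=\varsigma\sqrt{\frac{2\log p}n},\qquad\lambda_c=4c_*\Big(\frac\nu{\sigma\log p}\Big)^{1/4}z_0^{7/4}.
\]

\begin{theorem}[Sharp threshold]\label{thm:linear}
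For every constant $\rho>1$, Assumption \ref{ass:noise} holds with $\tau^{7/4}=c_*(\rho z_0)^{7/4}$ and any $\eta\gg\sqrt{s/n}$. Moreover, for fixed $\eps\in(0,1/2]$:
\begin{itemize}\setlength{\itemsep}{0pt}
\item[(i)] Let $\lambda\ge(1+\eps)\lambda_c$ and $t\le\kappa\delta$ for a sufficiently small constant $\kappa$. For every design satisfying \eqref{eq:design}, with probability tending to one, exactly one KKT point has $\|\theta_\cS-\orc_\cS\|_2\le\delta$, and its support is $\cS$. If $s=o(\log p)$, then Lemma \ref{lem:main} and Theorem \ref{thm:main} also apply as stated, with the cylinder centered at $\theta^*$.
\item[(ii)] Let the signal be fixed, $\log p=o(n)$ and $\xi\sim\mathcal N(0,\varsigma^2I_n)$. Let the inactive columns be independent and uniform on the sphere of radius $\sqrt n$. If $\lambda\le(1-\eps)\lambda_c$, then with probability tending to one there is a local minimizer with $\|\Delta\|_1=O(z_0)$ whose support strictly contains $\cS$. If $\lambda\le\lambda_c/4$, then with probability tending to one no global minimizer has support $\cS$.
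\end{itemize}
\end{theorem}

\begin{proof}
Let $z=\rho z_0$, let $\Pi$ be the projection onto the span of $X_\cS$, and put $\tilde X=(I-\Pi)X$.

\step{Step 1: A Bound over Subsets.}
Let $P$ be a projection of rank at most $k$, $0<u<1$, and $Z\sim\mathcal N(0,I_n)$ independent of $\xi$. As in \cite{HKZ},
\[
\UE e^{u\|P\xi\|_2^2/(2\varsigma^2)}=\UE e^{\sqrt u\,Z^\top P\xi/\varsigma}\le\UE e^{u\|PZ\|_2^2/2}\le(1-u)^{-k/2}.
\]
Thus $\UP(\|P\xi\|_2^2>knz^2)\le\{(1-u)^{-1/2}p^{-u\rho^2}\}^k$. Choose $u$ with $u\rho^2>1$, and sum over the at most $p^k$ spans of $k$ columns of $\tilde X$ and over $k\ge1$. Completing the square shows that, with probability tending to one,
\begin{equation}\label{eq:l0}
f(v):=\frac{\xi^\top\tilde Xv-\|\tilde Xv\|_2^2}n\le\frac{z^2}4|\operatorname{supp}v|\quad\text{for all }v.
\end{equation}

\step{Step 2: Random Rounding.}
Fix the data and a vector $v$. Independently for each $j$ with $|v_j|<z/2$, replace $v_j$ by $\operatorname{sign}(v_j)z/2$ with probability $2|v_j|/z$, and by $0$ otherwise. The resulting vector $\tilde v$ has mean $v$, and a rounded coordinate has variance $z|v_j|/2-v_j^2$. Since $\|\tilde X_j\|_2^2\le n$, \eqref{eq:l0} gives
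\[
f(v)\le\UE f(\tilde v)+\sum_j\operatorname{Var}\tilde v_j\le\sum_{|v_j|<z/2}(z|v_j|-v_j^2)+\sum_{|v_j|\ge z/2}\frac{z^2}4\le c_*z^{7/4}N(v).
\]
The last step uses $zu-u^2\le c_*z^{7/4}u^{1/4}$ at $u=\min\{|v_j|,z/2\}$. Splitting $X\Delta$ into $\Pi X\Delta$ and $\tilde X\theta_{\cS^c}$, we get
\[
\Gamma(\theta)=\frac{\xi^\top X\Delta-\|X\Delta\|_2^2}n\le\frac{\|\Pi\xi\|_2^2}{4n}+\tau^{7/4}N(\theta_{\cS^c}).
\]
Also $\Lambda(\theta)=2\Gamma(\theta^*+\Delta/2)$. Both $\|\Pi\xi\|_2^2/n$ and $\|\nabla_\cS L(\theta^*)\|_2^2$ have mean at most $\varsigma^2s/n$. This proves Assumption \ref{ass:noise}.

\step{Step 3: Proof of (i).}
Take $\rho^{7/4}=1+\eps/2$, so that $\tau^{7/4}\le(1-\eps/4)t^{7/4}$. If $s=o(\log p)$, we may take $\eta=o(t)$, and \eqref{eq:tuning} holds with $\eps/4$ in place of $\eps$. For general $s$, write $Y=X\orc+(I-\Pi)\xi$. By Step 2, the inequalities of Assumption \ref{ass:noise} hold with $\orc$ in place of $\theta^*$ and with $\eta=0$. A sub-Gaussian union bound gives $\|\orc-\theta^*\|_\infty\le C\tau\le C\kappa^2a\le a/2$ with probability tending to one. Lemma \ref{lem:main} is deterministic, so we may apply it to the center $\orc$, with $(a/2,2K,2\kappa)$ in place of $(a,K,\kappa)$.

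\step{Step 4: Proof of (ii).}
Given $\xi$, the variables $X_j^\top\xi/\|\xi\|_2$, $j\notin\cS$, are independent copies of $\sqrt nZ_1/\|Z\|_2$. As $\log p=o(n)$, the $p-s$ copies of $\|Z\|_2/\sqrt n$ tend to one uniformly in probability. Hence $\max_{j\notin\cS}|\partial_jL(\theta^*)|=(1+o_\UP(1))z_0$. Apply Lemma \ref{lem:lower} with $\eps/2$ in place of $\eps$ and with $\zeta/z_0<1$ close enough to one, noting that $c_*/4<1/10$.
\end{proof}

\begin{remark}[Consequences]
For $p=n^2$ and $\lambda=1/n$, part (ii) contradicts the support consistency asserted in \cite{N1}. This applies to global minimizers and to local minimizers near $\beta^*$, since the spurious point satisfies $\|\beta-\beta^*\|_\infty\to0$ by Lemma \ref{lem:map} (i) and \eqref{eq:solve}.

For a fixed signal, $\lambda\ge(1+\eps)\lambda_c$ is compatible with the condition of Theorem \ref{thm:main} (iii) exactly when $\log p=o(n^{3/7})$. The refitted estimator needs only $\log p\le cn$. With $\lambda\asymp\lambda_c$, the signal condition in part (i) is $a\ge Cs^{2/3}z_0$.
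\end{remark}

\begin{example}[The radius has the right order]
Let $s\to\infty$, $X_\cS^\top X_\cS=nI_s$, $\theta^*_\cS=\mathbf 1$ and $z_0\le t=o(s^{-2/3})$. Let one inactive column be $X_j=X_\cS\mathbf 1/\sqrt s$. Consider the vectors supported in $\cS\cup\{j\}$ with
\[
\theta_\cS=\orc_\cS+v-u\mathbf 1/\sqrt s,\quad\theta_j=u,\qquad\|v\|_\infty\le2t^{7/4},\quad\tfrac12\le s^{2/3}u\le2.
\]
Their KKT equations are equivalent to $v_i+\lambda\partial_iR=0$ for $i\in\cS$ and $\partial_jR-s^{-1/2}\sum_{i\in\cS}\partial_iR=0$. With probability tending to one, Lemma \ref{lem:bridge} gives $\lambda\partial_iR\sim t^{7/4}$ and $\lambda\partial_jR\sim t^{7/4}u^{-3/4}$ uniformly. Each left-hand side thus has opposite signs on the corresponding opposite faces of the box. By the Poincar\'e--Miranda theorem there is a KKT point with $\theta_j\ne0$ and $\|\theta_\cS-\orc_\cS\|_2\le3s^{-2/3}$.
\end{example}

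\begin{example}[SCAD and MCP]\label{ex:scad}
Let two inactive columns be equal, non-zero and orthogonal to $X_\cS$, and let the other inactive columns vanish. The SCAD or MCP objective then separates. Give the two columns large coefficients of opposite signs whose sum is the least squares coefficient. The penalty is locally constant there, so this pair is a local minimizer of its part of the objective. Thus, for every tuning parameter, each local minimizer has a companion with the same active coordinates and two false positives.
\end{example}

\begin{example}[Identifiability without RE]
Let $s=1$ and $p=n$. Take orthogonal vectors $X_1,V_2,\dots,V_n$ of norm $\sqrt n$, with $\cS=\{1\}$, and put $X_j=(X_1+V_j)/\sqrt2$. The vector $v=e_1-\sqrt2(n-1)^{-1}\sum_{j\ge2}e_j$ has $\|v_{\cS^c}\|_1=\sqrt2\|v_\cS\|_1$ and $v^\top Hv=1/(n-1)$. So the RE condition of \cite{N2} and the restricted strong convexity of \cite{LW17} fail for any fixed constants. However,
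$\mu_k=\min_u\{(1-ku)^2+ku^2\}=1/(k+1)$ for $k<n$. Hence \eqref{eq:ident} holds whenever $t\to0$, with $k\to\infty$ slowly.
\end{example}

\subsection{High-dimensional Cox's proportional hazards model}
Let $|X_{ij}|\le1$. Given $X$, the failure times are independent with hazards $h_0(\cdot)\exp\{(X\theta^*)_i\}$, and they are independent of the censoring times. With observed times $T_i$ and failure indicators $D_i$, put
\[
\pi_i^{(l)}(\theta)=\frac{1\{T_i\ge T_l\}e^{(X\theta)_i}}{\sum_k1\{T_k\ge T_l\}e^{(X\theta)_k}},\qquad L(\theta)=-\frac1n\sum_{l=1}^nD_l\log\pi_l^{(l)}(\theta).
\]
Our only further condition is Assumption \ref{ass:curv} (iii), which concerns the active covariates.

\begin{theorem}[Cox's model]\label{thm:cox}
Assumptions \ref{ass:curv} and \ref{ass:noise} hold with $\tau=\sqrt{2\log(4p)/n}$ and any $\eta\gg\sqrt{s/n}$, and \eqref{eq:chi} holds with $\chi=2+\log n+2\|\theta^*\|_1$. Moreover:
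\begin{itemize}\setlength{\itemsep}{0pt}
\item[(i)] Lemma \ref{lem:main} and Theorem \ref{thm:main} apply whenever $t\ge(1+\eps)\sqrt{2\log p/n}$, $s=o(nt^2)$ and $t\le\kappa\delta$ for a sufficiently small constant $\kappa$. So does Theorem \ref{thm:global}, for a fixed signal satisfying \eqref{eq:ident}.
\item[(ii)] Let the signal be fixed and $\log p=o(n)$. Let the inactive covariates be independent symmetric signs, independent of everything else. If $t\le c\sqrt{\log p/n}$ for a small constant $c$, then both conclusions of Lemma \ref{lem:lower} hold.
\end{itemize}
\end{theorem}

\begin{proof}
\emph{Step 1: Curvature.}
We have
\[
v^\top\nabla^2L(\theta)v=\frac1n\sum_lD_l\min_{u\in\RR}\sum_i\pi_i^{(l)}(\theta)\{(Xv)_i-u\}^2.
\]
This gives Assumption \ref{ass:curv} (i). It also gives (ii), because $\pi_i^{(l)}(\theta+v)\ge e^{-2\|v\|_1}\pi_i^{(l)}(\theta)$; compare \cite{HSYYZ}. For $i$ at risk at $T_l$, put $r_{il}=\log\{\pi_i^{(l)}(\theta)/\pi_i^{(l)}(\theta^*)\}$. Then $r_{il}\le\chi-2$, the difference $r_{il}-(X\Delta)_i$ does not depend on $i$, and
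\[
B(\theta)=\frac1n\sum_lD_l\sum_i\pi_i^{(l)}(\theta)\,(r_{il}-1+e^{-r_{il}}).
\]
Now \eqref{eq:chi} follows from the elementary inequality $r^2\le(2+r_+)(r-1+e^{-r})$.

\step{Step 2: The Likelihood Ratio on a Lattice.}
Given the past and the occurrence of a failure, the failing subject is drawn from the current risk probabilities at $\theta^*$ \cite{Cox}. Successive conditioning gives $\UE e^{n\Lambda(\theta)}=1$ for each $\theta$. It also shows that $n\partial_jL(\theta^*)$ is a sum of at most $n$ martingale differences with conditional variances at most one. So $\UE\|\nabla_\cS L(\theta^*)\|_2^2\le s/n$.

Consider the lattice of points with $\Delta_j=k_j/\sqrt n$ for $j\in\cS$ and $\theta_j=k_j\tau$ for $j\notin\cS$, where $k_j\in\mathbb Z$. Give each point the weight $W(\theta)=\prod_jW_j(k_j)$. For $j\in\cS$ we take $W_j(k)=1/\{3(1+|k|)^2\}$. For $j\notin\cS$ we take $W_j(0)=1-1/p$ and $W_j(k)=1/(4pk^2)$ for $k\ne0$. The weights sum to at most one. By Markov's inequality, with probability at least $1-e^{-n\eta^2/2}$,
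\begin{equation}\label{eq:kraft}
\Lambda(\theta)\le n^{-1}\log\{1/W(\theta)\}+\eta^2/2\quad\text{on the whole lattice}.
\end{equation}

\step{Step 3: Random Rounding.}
For arbitrary $\theta$, round the coordinates independently to adjacent lattice values, preserving their means, and call the result $\tilde\theta$. Applying Assumption \ref{ass:curv} (i) to one coordinate at a time gives $\Lambda(\theta)\le\UE\Lambda(\tilde\theta)+\frac12\sum_j\operatorname{Var}\tilde\theta_j$. We insert \eqref{eq:kraft} and collect the contributions of the coordinates.

The factors $1-1/p$ contribute at most $2/n$ in total. Apart from these, an inactive coordinate with $u=|\theta_j|/\tau$ contributes at most
\[
\tau^2\Big(\frac u2+\frac{u(1-u)}2\Big)\ \text{ if }u\le1,\qquad\tau^2\Big(\frac12+\frac{\log(2u)}{\log(4p)}+\frac18\Big)\ \text{ if }u>1.
\]
For large $p$, both are at most $\tau^2u^{1/4}=\tau^{7/4}|\theta_j|^{1/4}$. An active coordinate contributes at most
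\[
n^{-1}\{\log3+2\log(2+\sqrt n|\Delta_j|)+1/8\}\le n^{-1}\{3+8(\sqrt n|\Delta_j|)^{1/4}\}.
\]
By H\"older's inequality,
\[
\Lambda(\theta)\le\frac{\eta^2}2+\frac{3s+2}n+8\Big(\frac sn\Big)^{7/8}\|\Delta_\cS\|_2^{1/4}+\tau^{7/4}N(\theta_{\cS^c})\le U(\theta)
\]
for large $n$. Since $\Gamma\le\Lambda$, Assumption \ref{ass:noise} and part (i) follow.

\step{Step 4: Proof of (ii).}
Write $n\partial_jL(\theta^*)=\sum_iX_{ij}g_i$, where $g_i=\sum_lD_l\pi_i^{(l)}(\theta^*)-D_i$ does not involve the inactive covariates. Assumption \ref{ass:curv} (iii) forces at least $\mu n$ failures. Let $c_1=\mu e^{-2\|\theta^*\|_1}/4$. At each of the first $\lfloor c_1n\rfloor$ failure times, at least $\mu n/2$ subjects are at risk, so every risk probability is at most $1/(2c_1n)$. The subjects failing at these times therefore have $|g_i|\ge1/2$.

Condition on $g$, and split these subjects into $J=\lfloor(\log p)/5\rfloor$ blocks of size at least $c_1n/(2J)$. By the Paley--Zygmund inequality and symmetry, the sum of $X_{ij}g_i$ over a block is at least $\frac14\{c_1n/(2J)\}^{1/2}$ with probability at least $3/32$. The sum over the remaining subjects is non-negative with probability at least $1/2$. So for each $j\notin\cS$ and large $n$,
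\[
\UP\big(\partial_jL(\theta^*)\ge c\sqrt{\log p/n}\ \big|\ g\big)\ge\tfrac12(3/32)^J\ge p^{-1/2}.
\]
These $p-s$ events are conditionally independent, so one of them occurs with probability tending to one. Lemma \ref{lem:lower} now applies.
\end{proof}

\section{Concluding remarks}
Our proofs remain valid if $M$ is frozen at $\sigma\log p$ and $1-e^{-u_j}$ is replaced by $u_j$, in which case $\lambda R=4t^{7/4}N$ exactly. They therefore also cover the bridge penalty with exponent $1/4$, which is the penalty induced by the quartic power map of \cite{N2}.

Three questions remain open. For Cox's model we have not determined the exact constant in the threshold, nor whether the condition $s=o(nt^2)$ is needed. Theorem \ref{thm:global} is proved only for a fixed signal. Finally, our results describe the objective and do not provide an algorithm that reaches the cylinder. Under \eqref{eq:ident}, they reduce the computational task to finding any bounded local minimizer that has not discarded a true variable.

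\begin{thebibliography}{99}\setlength{\itemsep}{0pt}
\bibitem{BHLL} Barron, A.R., Huang, C., Li, J.Q. and Luo, X. (2008). The MDL principle, penalized likelihoods, and statistical risk. In \emph{Festschrift in Honor of Jorma Rissanen}. Tampere.
\bibitem{BRT} Bickel, P.J., Ritov, Y. and Tsybakov, A.B. (2009). Simultaneous analysis of Lasso and Dantzig selector. \emph{Ann. Statist.} \textbf{37}, 1705--1732.
\bibitem{BFJ} Bradic, J., Fan, J. and Jiang, J. (2011). Regularization for Cox's proportional hazards model with NP-dimensionality. \emph{Ann. Statist.} \textbf{39}, 3092--3120.
\bibitem{CB} Chatterjee, S. and Barron, A. (2014). Information theoretic validity of penalized likelihood. arXiv:1401.6714.
\bibitem{CXY} Chen, X., Xu, F. and Ye, Y. (2010). Lower bound theory of nonzero entries in solutions of $\ell_2$-$\ell_p$ minimization. \emph{SIAM J. Sci. Comput.} \textbf{32}, 2832--2852.
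\bibitem{Cox} Cox, D.R. (1975). Partial likelihood. \emph{Biometrika} \textbf{62}, 269--276.
\bibitem{FGS} Fan, J., Gong, W. and Sun, Q. (2021). A provable two-stage algorithm for penalized hazards regression. arXiv:2107.02730.
\bibitem{FL} Fan, J. and Li, R. (2001). Variable selection via nonconcave penalized likelihood and its oracle properties. \emph{J. Amer. Statist. Assoc.} \textbf{96}, 1348--1360.
\bibitem{FXZ} Fan, J., Xue, L. and Zou, H. (2014). Strong oracle optimality of folded concave penalized estimation. \emph{Ann. Statist.} \textbf{42}, 819--849.
\bibitem{Hoff} Hoff, P.D. (2017). Lasso, fractional norm and structured sparse estimation using a Hadamard product parametrization. \emph{Comput. Statist. Data Anal.} \textbf{115}, 186--198.
\bibitem{HKZ} Hsu, D., Kakade, S.M. and Zhang, T. (2012). A tail inequality for quadratic forms of subgaussian random vectors. \emph{Electron. Commun. Probab.} \textbf{17}, no.~52.
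\bibitem{HHM} Huang, J., Horowitz, J.L. and Ma, S. (2008). Asymptotic properties of bridge estimators in sparse high-dimensional regression models. \emph{Ann. Statist.} \textbf{36}, 587--613.
\bibitem{HSYYZ} Huang, J., Sun, T., Ying, Z., Yu, Y. and Zhang, C.-H. (2013). Oracle inequalities for the lasso in the Cox model. \emph{Ann. Statist.} \textbf{41}, 1142--1165.
\bibitem{LHLYJ} Li, X., Hu, Y., Li, C., Yang, X. and Jiang, T. (2019). Sparse estimation via $\ell_q$ optimization method in high-dimensional linear regression. arXiv:1911.05073.
\bibitem{LW15} Loh, P.-L. and Wainwright, M.J. (2015). Regularized $M$-estimators with nonconvexity: statistical and algorithmic theory for local optima. \emph{J. Mach. Learn. Res.} \textbf{16}, 559--616.
\bibitem{LW17} Loh, P.-L. and Wainwright, M.J. (2017). Support recovery without incoherence: a case for nonconvex regularization. \emph{Ann. Statist.} \textbf{45}, 2455--2482.
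\bibitem{N1} Nishiyama, Y. (2026). Oracle high-dimensional $M$-estimation using smooth reparameterization for sparsity. arXiv:2609.19558, version of September 2026.
\bibitem{N2} Nishiyama, Y. (2026). Oracle high-dimensional $M$-estimation via orthogonal projection and scale-adaptive reparameterization. arXiv:2609.19558, version of December 2026.
\bibitem{Zha} Zhang, C.-H. (2010). Nearly unbiased variable selection under minimax concave penalty. \emph{Ann. Statist.} \textbf{38}, 894--942.
\bibitem{ZZ} Zhang, C.-H. and Zhang, T. (2012). A general theory of concave regularization for high-dimensional sparse estimation problems. \emph{Statist. Sci.} \textbf{27}, 576--593.
\end{thebibliography}

\end{document}
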